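\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\DeclareMathOperator*{\med}{med}

\begin{document}
\title[Optimal rates for conditional quantiles with heavy tails]{Optimal rates for non-parametric estimation of conditional quantiles in linear time series with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider causal, invertible linear time series whose innovations have an unknown smooth density with tail index $\alpha\in(0,2)$ and whose unknown coefficients are $O(j^{-\gamma})$. Here $\alpha$ and $\gamma>1/\alpha$ are given, and no mixing condition is imposed. Put $\nu=1-1/(\alpha\gamma)$. We prove that the minimax rate for a quantile of the next observation given the entire past is exactly $n^{-\min(1/2,\nu/\alpha)}$. The optimal estimator learns the coefficients from a fixed number of large shocks. For a quantile other than the median given only the last observation, the minimax rate is $n^{-\min(\nu,\gamma\nu)}$ up to logarithms whenever this exponent is at most $2/5$. In that range the maximum entropy Nadaraya--Watson estimator attains it. For $\alpha<1$ and $\alpha\gamma<2$, conditioning on the entire past is polynomially easier than conditioning on one lag.
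\end{abstract}
\maketitle

\section{Introduction}
A prediction interval for a time series is as accurate as the conditional quantiles from which it is built. Hall et al. (1999) and Cai (2002) estimated these quantiles by inverting a weighted Nadaraya--Watson estimator. Mathew et al. (2024) chose the weights by maximum entropy, with the aim of predicting a heavy-tailed series from its past values. Their theory conditions on a fixed number of lags, assumes fast mixing, and contains no tail parameter. It leaves open how accurately a heavy-tailed series can be forecast from its whole past, whether the tails help or hurt, and whether the kernel estimator can be improved. We study these questions for linear processes with infinitely many unknown coefficients and an unknown innovation law.

For finite variance, prediction by autoregressions of growing order is well understood; see Shibata (1980) and Goldenshluger and Zeevi (2001). For infinite variance, most results are parametric. Cline and Brockwell (1985) studied prediction with known coefficients. Hannan and Kanter (1977), Davis et al. (1992) and Kokoszka and Taqqu (1996) showed that finitely many parameters can be estimated faster than $n^{-1/2}$. The closest non-parametric work we know is Bhansali (1993), who obtained consistency rates for impulse response coefficients from autoregressions of slowly growing order. We know of no minimax theory for forecasting in this setting. In another direction, Hsing (1999), Koul and Surgailis (2001), Surgailis (2002) and Honda (2009) developed limit theory for empirical averages and kernel density estimators of heavy-tailed moving averages; see Scheffel et al. (2026) for recent work. Slowly decaying coefficients give slow rates in these results, but they concern particular estimators.

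We assume that the filter is causal and invertible with coefficients $O(j^{-\gamma})$, and that the innovations have a smooth density with power tails of index $\alpha\in(0,2)$. The exponents $\alpha$ and $\gamma>1/\alpha$ are treated as known. Write $\nu=1-1/(\alpha\gamma)$. Our main result is that the minimax rate for a conditional quantile given the entire past is $n^{-\min(1/2,\nu/\alpha)}$, with no logarithmic factor. The rate is parametric exactly when $\gamma\ge 2/\{\alpha(2-\alpha)\}$. Our second result is that, given one lag, no estimator of a quantile other than the median improves on $n^{-\min(1/2,\nu,\gamma\nu)}$ by more than logarithms. Thus the slow rates known for empirical averages are intrinsic to this problem. The estimator of Mathew et al. (2024) attains this bound, up to logarithms, when the exponent is at most $2/5$.

Several ingredients have precedents. That a moving average traces out its coefficients after an extreme innovation underlies the limit theory of Davis and Resnick (1985). Downweighting observations that follow extremes is the self-weighting idea of Ling (2005). The first lower bound adapts Assouad's method to a coordinate chosen by the data. The second brings the moment matching method of Lepski et al. (1999) to dependent observations.

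Section 2 constructs the estimators. Section 3 lists the conditions and states the theorems, and Section 4 discusses examples. All proofs are in the Appendix.

\section{Weighted residual estimator}
We observe $X_1,\dots,X_n$ from the stationary process
\begin{equation}\label{model}
X_t=\mu+\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad a_0=1,
\end{equation}
where the $\varepsilon_t$ are independent with distribution function $G$ and density $g$. Set $a_j=0$ for $j<0$ and $A(z)=\sum_j a_jz^j$. For a power series $u(z)=\sum_j u_jz^j$, write $\|u\|_2^2=\sum_j|u_j|^2$ and $\|u\|_\infty=\sup_{|z|<1}|u(z)|$, so that $\|uv\|_2\le\|u\|_\infty\|v\|_2$. Define
\[
J=\lceil n^{1/(\alpha\gamma)}\rceil,\qquad \omega_j=(J+j)^{-\gamma},\qquad
r_n=J^{1/\alpha-\gamma}\asymp n^{-\nu/\alpha},\qquad b_n=r_n+n^{-1/2}.
\]
Note that $J=o(n)$. Fix $\kappa\in(0,1/2]$ and an odd integer $d$ with $(d+1)\alpha>4$; for $\alpha>1$ one may take $d=3$. Let $N=\lfloor\kappa n/(8d)\rfloor$ and $\ell=\lceil\log n\rceil$. Draw an offset $t_0$ uniformly from $\{1,\dots,N\}$, independently of the series. The estimator is built in three steps.

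First, we locate $d$ large shocks. For $1\le i\le d$, let $t_i^*$ maximize $|X_t|$ over the window $t_0+(2i-1)N<t\le t_0+2iN$. Let $T_i$ be the first $t\in[t_i^*-\ell,t_i^*]$ with $|X_t|\ge|X_{t_i^*}|/\ell$. The coefficients are estimated by the median response to these shocks:
\[
\widehat a_j=\med_{1\le i\le d}\frac{X_{T_i+j}}{X_{T_i}},\qquad \widehat A(z)=\sum_{j=0}^J\widehat a_jz^j .
\]

Second, we invert the estimated filter. Among real polynomials $p$ of degree at most $J$ with $p(0)=1$, let $\widehat p$ minimize the convex function
\begin{equation}\label{crit}
\|p\widehat A-1\|_2+J^{1/2-\gamma}\|p\|_\infty .
\end{equation}
In case of ties we take the minimizer with least $\|p\|_2$.

Third, for the $n_1=n-\lfloor\kappa n\rfloor$ times in $\mathcal T=\{t:\kappa n<t\le n\}$ we form residuals and weights
\[
e_t=\sum_{j=0}^J\widehat p_jX_{t-j},\qquad w_t=\min(1,b_n/M_t),\qquad M_t=\max_{1\le j<t}\omega_j|X_{t-j}| .
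\]
The weights discount the times at which an earlier extreme magnifies the error in $\widehat p$. The conditional distribution of $X_{n+1}$ is estimated by
\begin{equation}\label{Fhat}
\widehat F_n(z)=\frac{\sum_{t\in\mathcal T}w_t\,I\big(e_t-\sum_{j=1}^J\widehat p_jX_{n+1-j}\le z\big)}{\sum_{t\in\mathcal T}w_t}.
\end{equation}

\subsection{Conditional quantile estimators}
Fix $\tau\in(0,1)$ and put $\xi=G^{-1}(\tau)$. Under the conditions of Section 3, the variables $X_k$, $k\le t$, generate $\mathcal F_t=\sigma(\varepsilon_k:k\le t)$ up to null sets (Lemma \ref{inverse}). The $\tau$-th quantile of $X_{n+1}$ given $X_n,X_{n-1},\dots$ is therefore
\[
Q_n(\tau)=\mu+\sum_{j\ge1}a_j\varepsilon_{n+1-j}+\xi .
\]
We estimate it by $\widehat Q_n(\tau)=\inf\{z:\widehat F_n(z)\ge\tau\}$. Since \eqref{Fhat} is a distribution function, $[\widehat Q_n(\tau_1),\widehat Q_n(\tau_2)]$ is a well-defined prediction interval for $\tau_1<\tau_2$.

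We also consider the distribution function $F(z|y)$ of $X_{t+1}$ given $X_t=y$, and its $\tau$-th quantile $q_\tau(y)$. Let $K$ be a bounded, symmetric, compactly supported density, and $K_h(x)=K(x/h)/h$. The estimator of Mathew et al. (2024) is
\begin{equation}\label{WNW}
\widehat F(z|y)=\frac{\sum_{t<n}e^{\lambda\psi_t}K_h(X_t-y)I(X_{t+1}\le z)}{\sum_{t<n}e^{\lambda\psi_t}K_h(X_t-y)},\qquad \psi_t=(X_t-y)K_h(X_t-y),
\end{equation}
where $\lambda$ solves $\sum_{t<n}\psi_te^{\lambda\psi_t}=0$. Its $\tau$-th quantile is denoted by $\widehat q_\tau(y)$, and is set to zero if \eqref{WNW} is undefined.

\section{Asymptotic properties}
Fix $\alpha\in(0,2)$, $\gamma>1/\alpha$, an integer $s\ge2$, and a constant $L$ which is sufficiently large in terms of $\alpha,\gamma,s$. Let $\mathcal P$ be the class of models \eqref{model} satisfying the conditions below.

\smallskip
\noindent A1. $|\mu|\le L$, and $|a_j|\le Lj^{-\gamma}$ for $j\ge1$.

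\noindent A2. $|A(z)|\ge1/L$ for $|z|<1$.

\noindent A3. $1/L\le(1+|x|)^{1+\alpha}g(x)\le L$ and $|g^{(i)}(x)|\le L$ for all $x$ and $1\le i\le s$.

\noindent A4. $|E\,\varepsilon_0I(|\varepsilon_0|\le x)|\le Lx^{1-\alpha}$ for $x\ge1$.
\smallskip

The restriction $\gamma>1/\alpha$ is exactly what is needed for A1 to guarantee convergence of \eqref{model}. Up to the value of $L$, A4 is automatic for $\alpha<1$ and means $E\varepsilon_0=0$ for $\alpha>1$. Symmetric $\alpha$-stable laws and Student laws with $\alpha$ degrees of freedom satisfy A3 and A4. Let $\mathcal S\subset\mathcal P$ be the subclass with the known innovation law $Ee^{ix\varepsilon_0}=e^{-|x|^\alpha}$.

All $O_P$ statements are uniform over $\mathcal P$. That is, $Y_n=O_P(x_n)$ means that $\limsup_n\sup_{\mathcal P}P(|Y_n|>Bx_n)\to0$ as $B\to\infty$. Infima are over all estimators based on $X_1,\dots,X_n$, randomized or not.

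\begin{theorem}\label{main}
Let $\tau\in(0,1)$.

\noindent{\rm(a)} Under A1--A4, $\widehat Q_n(\tau)-Q_n(\tau)=O_P\big(n^{-\min(1/2,\nu/\alpha)}\big)$.

\noindent{\rm(b)} There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde Q}\ \sup_{\mathcal S}P\big(|\widetilde Q-Q_n(\tau)|>c\,n^{-\min(1/2,\nu/\alpha)}\big)\ge c .
\]
\end{theorem}

Since $g$ is bounded, part (a) controls coverage conditionally on the entire past:
\[
P\big(\widehat Q_n(\tau_1)\le X_{n+1}\le\widehat Q_n(\tau_2)\,\big|\,\mathcal F_n,t_0\big)=\tau_2-\tau_1+O_P\big(n^{-\min(1/2,\nu/\alpha)}\big).
\]
The randomization can be removed. By Markov's inequality, the median of the $N$ forecasts obtained from $t_0=1,\dots,N$ also satisfies (a).

\begin{theorem}\label{clt}
Under A1--A4, if $\gamma>2/\{\alpha(2-\alpha)\}$, then
\[
\sqrt{n_1}\,\big[\widehat Q_n(\tau)-Q_n(\tau)\big]\xrightarrow{d}N\Big(0,\frac{\tau(1-\tau)}{g(\xi)^2}\Big).
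\]
\end{theorem}

This is the limit for a forecaster who knows $\mu$, every $a_j$ and the infinite past, and who uses the sample quantile of $n_1$ true innovations. The ratio $n_1/n$ tends to $1-\kappa$, which can be chosen arbitrarily close to one.

\begin{theorem}\label{onelag}
Fix $y\in\mathbb R$ and $\tau\in(0,1)$, and put $\rho=\min(1/2,\nu,\gamma\nu)$.

\noindent{\rm(a)} Under A1--A4 and with $h=n^{-1/5}$,
\[
\widehat q_\tau(y)-q_\tau(y)=O_P\big(n^{-2/5}+n^{-\rho}\log^2n\big).
\]
There is also an estimator with error $O_P\big(n^{-s/(2s+1)}+n^{-\rho}\log^2n\big)$.

\noindent{\rm(b)} If $\tau\ne1/2$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde q}\ \sup_{\mathcal S}P\big(|\widetilde q-q_\tau(y)|>c\,n^{-\rho}/\log^2n\big)\ge c .
\]
\end{theorem}

For $\tau\neq1/2$, the minimax exponent with one lag is thus $\rho$ whenever $\rho\le s/(2s+1)$. When $\rho\le2/5$, the estimator \eqref{WNW} attains it without using $\alpha$, $\gamma$ or the linear structure.

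\section{Examples and discussion}
Setting $\alpha=2$ in $\nu/\alpha$ gives $(2\gamma-1)/(4\gamma)$. This is the exponent familiar from autoregressive approximation with finite variance, and it is always below $1/2$. We have
\[
\frac\nu\alpha-\frac{2\gamma-1}{4\gamma}=\Big(\frac1\alpha-\frac12\Big)\Big(1-\frac{1/2+1/\alpha}{\gamma}\Big).
\]
So heavy tails improve on that exponent when $\gamma>1/2+1/\alpha$ and worsen it when $\gamma<1/2+1/\alpha$. Two effects compete. A large shock reveals each coefficient to accuracy $n^{-1/\alpha}$, but large shocks in the past also make small coefficients matter. For Cauchy innovations the forecast is root-$n$ consistent once $\gamma\ge2$.

\begin{table}[h]\footnotesize
\caption{Minimax exponents for $\tau\ne1/2$. An entry $x$ stands for the rate $n^{-x}$.}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$&$\gamma$&Entire past&One lag (up to logarithms)&$(2\gamma-1)/(4\gamma)$\\ \hline
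$1/2$&$3$&$1/2$&$1/3$&$5/12$\\ \hline
$1$&$3/2$&$1/3$&$1/3$&$1/3$\\ \hline
$3/2$&$1$&$2/9$&$1/3$&$1/4$\\ \hline
$3/2$&$4/5$&$1/9$&$2/15$&$3/16$\\ \hline
\end{tabular}
\end{table}

The class in the last row of Table 1 contains the long memory filter $A(z)=(1-z)^{-1/5}$. The first row shows a reversal that occurs whenever $\alpha<1$ and $\alpha\gamma<2$: the quantile given infinitely many lags can be estimated polynomially faster than the quantile given one. To see why, consider the coefficients beyond lag $J$, which are too small to be estimated. They move a typical forecast by $r_n$. They also move a fraction $r_n^\alpha$ of all forecasts by an amount of order one. The law given one lag averages over these rare episodes, and $r_n^\alpha$ is much larger than $r_n$ when $\alpha<1$.

We have not treated adaptation to unknown $\alpha$ and $\gamma$ in Theorem \ref{main}. In Theorem \ref{onelag}, the exact power of the logarithm, the lower bound for the median, and the range $\rho>s/(2s+1)$ remain open.

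\section*{Appendix}
Constants $c,C$ do not depend on $n$ or on the model, and $n$ is large. We write $r=r_n$ and $b=b_n$. Note that $\sum_j\omega_j^\alpha\le Cr^\alpha$ and $\omega_j^\alpha\le1/n$. By A3 and A4, for all $x>0$,
\begin{equation}\label{trunc}
P(|\varepsilon_0|>x)\le Cx^{-\alpha},\quad |E\varepsilon_0I(|\varepsilon_0|\le x)|\le Cx^{1-\alpha},\quad E\varepsilon_0^2I(|\varepsilon_0|\le x)\le Cx^{2-\alpha}.
\end{equation}
The first lemma is standard.

\begin{Lemma}\label{tail}
For vectors $v_k$ in a Euclidean space of any dimension with $\sum_k\|v_k\|^\alpha<\infty$, the series $\sum_kv_k\varepsilon_k$ converges almost surely, and
\[
P\Big(\Big\|\sum_kv_k\varepsilon_k\Big\|>x\Big)\le Cx^{-\alpha}\sum_k\|v_k\|^\alpha .
\]
\end{Lemma}
\begin{proof}
Consider a finite sum, and assume that $\Sigma=x^{-\alpha}\sum_k\|v_k\|^\alpha\le1$. Truncating $\varepsilon_k$ at $x/\|v_k\|$ changes the sum with probability at most $C\Sigma$. By \eqref{trunc}, the truncated sum has mean of norm at most $Cx\Sigma$ and total variance at most $Cx^2\Sigma$. Markov's inequality gives the bound. The bound implies convergence in probability, and hence almost sure convergence.
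\end{proof}

\begin{Lemma}\label{inverse}
Call a real polynomial $p$ of degree at most $J$ a $B$-inverse if $p(0)=1$, $\|p\|_\infty\le B$ and $\|pA-1\|_2\le BJ^{1/2-\gamma}$. A $C$-inverse exists. For every $B$-inverse, $u=pA-1$ satisfies $u_0=0$ and
\begin{equation}\label{ubound}
\sum_j|u_j|^v\omega_j^{\alpha-v}\le C_B\,r^\alpha,\qquad v\in\{\alpha,1,2\}.
\end{equation}
Moreover, $\varepsilon_t$ is almost surely a function of $(X_k)_{k\le t}$.
\end{Lemma}
\begin{proof}
Note that $\gamma>1/2$. Suppose first that $\gamma\le1$, and let $A_\theta(z)=A(e^{i\theta}z)$. Then
\[
\|A-A_\theta\|_2^2\le C\sum_jj^{-2\gamma}\min(1,j^2\theta^2)\le C|\theta|^{2\gamma-1}.
\]
Let $\Phi_J$ be the Fej\'er kernel of degree $J$, normalized as a density on $[-\pi,\pi]$, and set $p=\int\Phi_J(\theta)A_\theta^{-1}\,d\theta$. Then $p(0)=1$, $\|p\|_\infty\le L$, and
\[
\|pA-1\|_2\le L\int\Phi_J(\theta)\|A-A_\theta\|_2\,d\theta\le CJ^{1/2-\gamma}.
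\]

Suppose next that $\gamma>1$. Put $\delta=(\gamma-1)/2$, $M=\lfloor\delta J/(\gamma+1)\rfloor$, $R=M^{\delta/M}$ and $\bar A(z)=\sum_{j\le M}a_jz^j$. Since $R^j\le j^\delta$ for $3\le j\le M$, dominated convergence gives $\sum_{1\le j\le M}j^{-\gamma}(R^j-1)\to0$. Hence $|\bar A|\ge1/(2L)$ on $|z|\le R$. By Cauchy's estimates, the Taylor polynomial $p$ of degree $J$ of $1/\bar A$ satisfies
\[
\|p-1/\bar A\|_\infty\le 2LR^{-J}/(R-1)\le CM^{-\gamma}.
\]
Thus $\|p\|_\infty\le C$ and $\|pA-1\|_2\le CM^{-\gamma}+2L\|A-\bar A\|_2\le CJ^{1/2-\gamma}$.

For a $B$-inverse, $\sum_{j\ge k}u_j^2\le C_B(J+k)^{1-2\gamma}$ for all $k\ge0$. For $k\le2J$ this follows from the bound on $\|u\|_2$. For $k>2J$ the sum is at most $\|p\|_\infty^2\sum_{j\ge k-J}a_j^2$. So $(u_j/\omega_j)^2$ has average at most $C_B$ over each block $2^iJ\le J+j<2^{i+1}J$. By Jensen's inequality, this block contributes at most $C_B(2^iJ)^{1-\alpha\gamma}$ to \eqref{ubound}, and we sum over $i\ge0$.

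Finally, take a $C$-inverse for each $n$. By \eqref{ubound} with $v=\alpha$ and Lemma \ref{tail}, $\sum_jp_j(X_{t-j}-\mu)\to\varepsilon_t$ in probability.
\end{proof}

\begin{Lemma}\label{shocks}
Uniformly in the value of $t_0$, $\|\widehat A-A\|_2=O_P(J^{1/2-\gamma})$. Consequently $\|\widehat p\|_\infty=O_P(1)$ and $\|\widehat pA-1\|_2=O_P(J^{1/2-\gamma})$.
\end{Lemma}
\begin{proof}
By stationarity we may take $t_0=0$. Put $x=n^{1/\alpha}$, and call $k\in[1,n]$ large if $|\varepsilon_k|>x/\ell^2$. For small $\eta>0$ consider the following events.
\begin{itemize}
\item[(i)] $|X_t-a_{t-k}\varepsilon_k|\le\sqrt x$ whenever $k$ is large and $|t-k|\le\ell$.
\item[(ii)] $|\sum_{j>\ell}a_j\varepsilon_{t-j}|\le\eta x$ for $1\le t\le n$.
\item[(iii)] Each window contains a $k$ with $|\varepsilon_k|\ge4\eta x$, and $\max_{1\le k\le n}|\varepsilon_k|\le x/\eta$.
\end{itemize}
The variable $X_t-a_{t-k}\varepsilon_k$ is independent of $\varepsilon_k$. So, by Lemma \ref{tail}, (i) fails with probability $O(\ell^{2\alpha+1}n^{-1/2})$. By the same lemma, (ii) fails with probability at most $C\eta^{-\alpha}\ell^{1-\alpha\gamma}$, which tends to zero. By A3, (iii) fails with probability at most $d\exp(-c\eta^{-\alpha})+C\eta^\alpha$. It therefore suffices to work on (i)--(iii) with $\eta$ fixed.

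By (i) and (iii), $|X_{t_i^*}|\ge3\eta x$. Some $k\in[t_i^*-\ell,t_i^*]$ is large, since otherwise (ii) would give $|X_{t_i^*}|\le L+L(\ell+1)x/\ell^2+\eta x$. By (i), both $|\varepsilon_k|$ and $|X_k|$ are at least $|X_{t_i^*}|/(2L)$, whereas $|X_t|\le\sqrt x$ for $t_i^*-\ell\le t<k$. Hence $T_i=k$, and
\begin{equation}\label{big}
\min(|\varepsilon_{T_i}|,|X_{T_i}|)\ge\eta x/L,\qquad 1\le i\le d .
\end{equation}

Now fix a possible value $\mathbf k=(k_1,\dots,k_d)$ of $\mathbf T=(T_1,\dots,T_d)$, so that $k_{i+1}-k_i\ge N-\ell$. For $0\le j\le J$ write
\[
Y_{ij}:=X_{k_i+j}-a_j\varepsilon_{k_i}=U_{ij}+V_{ij}+\sum_{l<i}a_{k_i+j-k_l}\varepsilon_{k_l}.
\]
Here $U_{ij}$ consists of $\mu$ and the terms with innovation index in $(k_i-N/2,k_i+J]\setminus\{k_i\}$. The variable $V_{ij}$ consists of the terms with index at most $k_i-N/2$ and not in $\mathbf k$. On (iii), the last sum is $O(n^{1/\alpha-\gamma})=o(1)$.

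The variables $U_{1j},\dots,U_{dj}$ use disjoint sets of innovations. Thus $m_j=\med_i|U_{ij}|$ satisfies $P(m_j>v)\le Cv^{-\alpha(d+1)/2}$, and $Em_j^2\le C$ by the choice of $d$. Define
\[
Z(\mathbf k)=\Big(\sum_{j=0}^Jm_j^2\Big)^{1/2}+\sum_{i=1}^d\Big\{|U_{i0}|+\Big(\sum_{j=0}^JV_{ij}^2\Big)^{1/2}\Big\}.
\]
In the vector $(V_{ij})_j$, the coefficient of $\varepsilon_k$ has norm at most $C\sqrt J(k_i-k)^{-\gamma}$. So Lemma \ref{tail} and Markov's inequality give $P(Z(\mathbf k)>B\sqrt J)\le CB^{-\alpha}$ for $B\ge1$. Also, $Z(\mathbf k)$ is independent of $\varepsilon_{k_1},\dots,\varepsilon_{k_d}$. Summing over at most $n^d$ values of $\mathbf k$, we get
\[
P\big(Z(\mathbf T)>B\sqrt J\text{ and \eqref{big} holds}\big)\le n^d(C\eta^{-\alpha}/n)^d\,CB^{-\alpha},
\]
which is small for large $B$.

For $\mathbf k=\mathbf T$ we have $X_{T_i+j}/X_{T_i}-a_j=(Y_{ij}-a_jY_{i0})/X_{T_i}$. The absolute value of a median is at most the median of the absolute values. Together with \eqref{big} and $\|A\|_2\le C$, this yields
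\[
\Big(\sum_{j\le J}(\widehat a_j-a_j)^2\Big)^{1/2}\le\frac{C}{\eta x}\big(Z(\mathbf T)+\sqrt J\big).
\]
Since $x\asymp J^\gamma$ and $\sum_{j>J}a_j^2\le CJ^{1-2\gamma}$, the first claim follows.

At the $C$-inverse of Lemma \ref{inverse}, the criterion \eqref{crit} is then $O_P(J^{1/2-\gamma})$, so the same holds at $\widehat p$. Finally, $\|\widehat pA-1\|_2\le\|\widehat p\widehat A-1\|_2+\|\widehat p\|_\infty\|\widehat A-A\|_2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}(a)}:
Fix $t_0\in\{0,\dots,N\}$ for now, and put $t_1=t_0+(2d+1)N\le\kappa n/2$. Then $u=\widehat pA-1$ is $\mathcal F_{t_1}$-measurable. By Lemma \ref{shocks}, it suffices to work on the event $\Omega\in\mathcal F_{t_1}$ that $\widehat p$ is a $B$-inverse, with $B$ fixed. For $\kappa n<t\le n+1$ we have
\[
e_t=\mu\widehat p(1)+\varepsilon_t+D_t,\qquad D_t=D_t^\circ+R_t,
\]
where
\[
D_t^\circ=\sum_{1\le j<t-t_1}u_j\varepsilon_{t-j},\qquad R_t=\sum_{i=0}^J\widehat p_iW_{t-i},\qquad W_t=\sum_{k\le t_1}a_{t-k}\varepsilon_k .
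\]
Let $\widetilde\xi$ be the $\tau$-th quantile of the values $\varepsilon_t+D_t$, $t\in\mathcal T$, with weights $w_t$. From \eqref{Fhat},
\begin{equation}\label{decomp}
\widehat Q_n(\tau)-Q_n(\tau)=\widetilde\xi-\xi-D_{n+1}.
\end{equation}

\emph{The term $D_{n+1}$.} Lemma \ref{tail}, applied given $\mathcal F_{t_1}$, and \eqref{ubound} show that
\begin{equation}\label{Dtail}
P(|D_t^\circ|>x,\ \Omega)\le C(r/x)^\alpha .
\end{equation}
In the vector $(W_t)_{\kappa n-J<t\le n+1}$, the coefficient of $\varepsilon_k$ has norm at most $C\sqrt n(n-k)^{-\gamma}$. By Lemma \ref{tail}, this vector has norm $O_P(n^{1/2+1/\alpha-\gamma})$. As $\|\widehat p\|_\infty\le B$ and $n^{1/\alpha-\gamma}=o(r)$,
\begin{equation}\label{remote}
\frac1n\sum_{\kappa n<t\le n+1}R_t^2=o_P(r^2).
\end{equation}
By stationarity, $R_{n+1}$ computed with offset $t_0$ has the law of $R_{n+1-t_0}$ computed with offset $0$. When $t_0$ is uniform on $\{1,\dots,N\}$, \eqref{remote} therefore gives $R_{n+1}=o_P(r)$. Hence $D_{n+1}=O_P(r)$. The randomization is used only here.

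\emph{The weights.} A union bound gives $P(M_t>x)\le C(r/x)^\alpha$, so
\begin{equation}\label{weights}
P(w_t<\eta)\le C(\eta r/b)^\alpha,\qquad 0<\eta\le1 .
\end{equation}
In particular, $n/\sum_{\mathcal T}w_t=O_P(1)$. We claim that
\begin{equation}\label{claim}
E\big[w_t\min(1,|D_t^\circ|);\ \Omega\big]\le Cb(r/b)^{\alpha/2}.
\end{equation}
For $\alpha>1$, \eqref{Dtail} bounds the left side by $Cr$, which suffices.

Let $\alpha\le1$, and put $M_t^\circ=\max_{1\le j<t-t_1}\omega_j|\varepsilon_{t-j}|$. On $\{M_t^\circ\le x\}$, each $\varepsilon_{t-j}$ in $D_t^\circ$ may be truncated at $x/\omega_j$. Given $\mathcal F_{t_1}$ and on $\Omega$, \eqref{trunc} and \eqref{ubound} bound the absolute mean of the truncated sum by $Cx(r/x)^\alpha$ and its variance by $Cx^2(r/x)^\alpha$. Thus
\begin{equation}\label{level}
E\big[|D_t^\circ|;\ M_t^\circ\le x,\ \Omega\big]\le Cx(r/x)^{\alpha/2},\qquad x\ge r .
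\end{equation}
Let $\mathcal B_t$ be the event that $\omega_j|\varepsilon_{t-j}|>b$ and $|X_{t-j}|<|\varepsilon_{t-j}|/2$ for some $j\ge1$. Since $\varepsilon_k$ and $X_k-\varepsilon_k$ are independent,
\[
P(\mathcal B_t)\le C\sum_j(\omega_j/b)^{2\alpha}\le\frac{C(r/b)^\alpha}{nb^\alpha}\le Cb(r/b)^\alpha .
\]
The last step uses $b\ge n^{-1/2}$ and $\alpha\le1$. Outside $\mathcal B_t$, the inequality $M_t^\circ>b$ implies $M_t\ge M_t^\circ/2$. Hence $w_t\le2^{2-i}$ when $2^{i-1}b<M_t^\circ\le2^ib$ and $i\ge1$. Applying \eqref{level} with $x=2^ib$ and summing over $i\ge0$ proves \eqref{claim}. Combining \eqref{claim} and \eqref{remote},
\begin{equation}\label{contam}
\frac1n\sum_{t\in\mathcal T}w_t\min(1,|D_t|)=O_P\big(b(r/b)^{\alpha/2}\big).
\end{equation}

\emph{The quantile.} We have $\widetilde\xi\le z$ if and only if $\Sigma(z)\ge0$, where $\Sigma(z)=\sum_{\mathcal T}w_t\{I(\varepsilon_t+D_t\le z)-\tau\}$. For non-random $z$, \eqref{contam} and the boundedness of $g$ give
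\begin{equation}\label{score}
\Sigma(z)=\sum_{\mathcal T}w_t\{I(\varepsilon_t\le z-D_t)-G(z-D_t)\}+\{G(z)-\tau\}\sum_{\mathcal T}w_t+O_P\big(nb(r/b)^{\alpha/2}\big).
\end{equation}
Both $w_t$ and $D_t$ are $\mathcal F_{t-1}$-measurable, so the first sum is a martingale with variance at most $n$. By A3, $\xi$ is bounded and $g$ is bounded below near $\xi$. Taking $z=\xi\pm xb$ with $x$ large shows that $\widetilde\xi-\xi=O_P(b)$. The result follows from \eqref{decomp}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{clt}}:
The condition on $\gamma$ says that $r=o(n^{-1/2})$. So $D_{n+1}=o_P(n^{-1/2})$, and the remainder in \eqref{score} is $o_P(\sqrt n)$. By \eqref{weights}, the proportion of $t\in\mathcal T$ with $w_t=1$ tends to one in probability. Take $z=\xi+x/\sqrt{n_1}$. The martingale in \eqref{score} has bounded increments, and by \eqref{contam} its conditional variance is $n_1\tau(1-\tau)+o_P(n)$. By the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3), $\Sigma(z)/\sqrt{n_1}$ converges to $N(xg(\xi),\tau(1-\tau))$. Since $P(\widetilde\xi\le z)=P(\Sigma(z)\ge0)$, the theorem follows from \eqref{decomp}. \qed

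\medskip
We turn to the lower bounds. In $\mathcal S$ we can write $\varepsilon_t=\sqrt{S_t}\,\zeta_t$, where all the variables are independent, $\zeta_t$ is standard normal, and $S_t$ is positive $(\alpha/2)$-stable with $Ee^{-xS_t}=\exp\{-(2x)^{\alpha/2}\}$ (Samorodnitsky and Taqqu, 1994, Section 1.3). Markov's inequality gives $P(1/S_t>x)\le\exp\{1-(2x)^{\alpha/2}\}$. Hence $ES_t^{-1}<\infty$, and
\begin{equation}\label{Smin}
\max_{|t|\le n}S_t^{-1}\le C(\log n)^{2/\alpha}\quad\text{with probability tending to one.}
\end{equation}
Given $(S_t)$, adding constants $h_t$ to the innovations changes their law in total variation by at most
\begin{equation}\label{shift}
\Big(\sum_th_t^2/S_t\Big)^{1/2}.
\end{equation}
In particular, for $A=1$ and small $c$, the sample laws under $\mu=0$ and $\mu=cn^{-1/2}$ are within total variation $1/2$. This gives a lower bound of order $n^{-1/2}$ for both $Q_n(\tau)$ and $q_\tau(y)$.

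For the other terms, let $\mathcal J$ be the set of even integers in $[J,2J)$. For a constant $c_1\in(0,1]$, define
\[
\sigma=c_1J^{-\gamma}\le c_1n^{-1/\alpha},\qquad \phi(z)=\sigma\sum_{j\in\mathcal J}\theta_jz^j,\qquad A=\frac1{1-\phi},\qquad\mu=0 .
\]

\begin{Lemma}\label{prior}
Let the $\theta_j$ be independent with any symmetric law on $[-1,1]$, and put $\delta=(\gamma-1/2)/2$. With probability tending to one, uniformly in that law, $\|\phi\|_\infty\le1/2$ and
\[
|a_j|\le CJ^{-\gamma-\delta}2^{-j/(2J)},\qquad j\ge2J .
\]
Call such $\theta$ good. For good $\theta$, the model with stable innovations belongs to $\mathcal S$, and
\begin{equation}\label{scale}
\sum_{j\ge0}|a_j|^\alpha=1+\sigma^\alpha\sum_{j\in\mathcal J}|\theta_j|^\alpha+O(r^\alpha J^{-\alpha\delta}).
\end{equation}
\end{Lemma}
\begin{proof}
Hoeffding's inequality at $J^2$ equally spaced points of the circle gives $\|\phi\|_\infty\le C\sigma\sqrt{J\log J}\le J^{-\delta}$ with probability tending to one. Then $A=\sum_{m\ge0}\phi^m$, and the coefficients of $\phi^m$ vanish outside $[mJ,2mJ)$ for $m\ge1$. For $m\ge m_0:=2(\gamma+\delta)/\delta$ they are bounded by $J^{-m\delta}\le2^{-m}J^{-\gamma-\delta}$.

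For $2\le m<m_0$, the $j$-th coefficient of $\phi^m$ is $\sigma^m\sum_{i_1+\dots+i_m=j}\theta_{i_1}\cdots\theta_{i_m}$. Its even moments can only increase when the $\theta_i$ are replaced by standard normal variables. For normal variables, Wick's formula bounds the second moment by $C\sigma^{2m}J^{m-1}$, because each pairing leaves $m$ indices subject to a non-trivial linear equation. All moment norms of Gaussian polynomials of bounded degree are equivalent (Janson, 1997, Theorem 5.10). So each fixed moment norm of the coefficient is at most $CJ^{-\gamma-2\delta}$. By Markov's inequality with a high moment, all these $O(J)$ coefficients are bounded by $J^{-\gamma-\delta}$ with probability tending to one.

Only $m>j/(2J)$ contribute to $a_j$, which proves the bound for $j\ge2J$. For $1\le j<2J$ we have $a_j=\phi_j$. This gives A1 and \eqref{scale}, and A2 holds since $|A|\ge1/2$.
\end{proof}

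We next simplify the experiment. Let $X_t^\circ=0$ for $t\le-n$, and $X_t^\circ=\sum_j\phi_jX_{t-j}^\circ+\varepsilon_t$ for $-n<t\le n$. For good $\theta$, the vector $(X_t-X_t^\circ)_{1\le t\le n}$ depends only on $\varepsilon_k$, $k\le-n$. Its norm is $o_P(1/n)$ by Lemmas \ref{tail} and \ref{prior}, since $n/J\asymp n^\nu$. Adding it to $(X_t^\circ)_{1\le t\le n}$ amounts to shifting $\varepsilon_1,\dots,\varepsilon_n$ by a vector of at most twice that norm. By \eqref{shift}, the laws of $(X_t)_{1\le t\le n}$ and $(X_t^\circ)_{1\le t\le n}$ are at total variation distance $o(1)$, uniformly over good $\theta$.

Both $q_\tau(y)$ and $Q_n(\tau)=\sum_j\phi_jX_{n+1-j}+\xi$ are functions of $\theta$ and the sample. We may therefore replace $X$ by $X^\circ$, and let the estimator see all of $(X_t^\circ,S_t)_{-n<t\le n}$. The law $P_\theta$ of these data is defined for every $\theta\in\mathbb R^{\mathcal J}$. If $\theta'$ is obtained by adding $v$ to $\theta_j$, then
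\begin{equation}\label{LR}
\frac{dP_{\theta'}}{dP_\theta}=e^{vZ_j-v^2V_j/2},\qquad Z_j=\sigma\sum_t\frac{X_{t-j}^\circ\varepsilon_t}{S_t},\qquad V_j=\sigma^2\sum_t\frac{(X_{t-j}^\circ)^2}{S_t},
\end{equation}
where $\varepsilon_t$ is computed under $\theta$. The statistic $V_j$ does not involve $\theta$. For good $\theta$ we have $\|A\|_\infty\le2$, so Lemma \ref{tail} gives
\begin{equation}\label{energy}
\sum_t(X_t^\circ)^2\le4\sum_{-n<t\le n}\varepsilon_t^2=O_P(n^{2/\alpha}).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{main}(b)}:
It remains to prove a lower bound of order $r$. Let the $\theta_j$ be independent uniform signs. Let $j^*$ be the least $j\in\mathcal J$ with $|X_{n+1-j}^\circ|>J^{1/\alpha}$, and $j^*=\infty$ if there is none. On $\{j^*=j\}$, changing the sign of $\theta_j$ with the data fixed moves the target by more than $2c_1r$. Any forecast thus misses one of the two targets by more than $c_1r$. Pair these two parameters, average over $\theta$ and sum over $j$. The Bayes probability of such a miss is then at least
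\begin{equation}\label{assouad}
\tfrac12E\big[I(j^*<\infty)\min(1,\Lambda_{j^*})\big],\qquad\Lambda_j=e^{-2\theta_jZ_j-2V_j}.
\end{equation}
We bound this expectation from below for each good $\theta$.

Let $H$ be the event that $|X_t^\circ-\varepsilon_t|\le J^{1/\alpha}/2$ for $n-2J<t\le n$. Since $\sum_{j\ge1}|a_j|^\alpha\le Cr^\alpha$, Lemma \ref{tail} gives $P_\theta(H^c)\le Cr^\alpha\to0$. On $H$, we have $j^*<\infty$ as soon as $|\varepsilon_{n+1-j}|>2J^{1/\alpha}$ for some $j\in\mathcal J$. This has probability at least $c_0>0$, where $c_0$ does not depend on $c_1$. Also on $H$, the event $\{j^*=j\}$ implies $H_j=\{|\varepsilon_{n+1-j}|>J^{1/\alpha}/2\}$, and $P_\theta(H_j)\le C/J$.

Split the sums in \eqref{LR} into $t\le n-2J$ and $t>n-2J$, marked by one and two primes, so that $\Lambda_j=\Lambda_j'\Lambda_j''$. For either part, $e^{vZ-v^2V/2}$ has mean one for all real $v$. Hence
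\begin{equation}\label{expo}
P_\theta(|Z|>x,\ V\le x')\le2\exp\{-x^2/(2x')\}.
\end{equation}

For the second part, truncation and the bound $P_\theta(|X_t^\circ|>x)\le Cx^{-\alpha}$ give $\sum_{n-4J<t\le n}(X_t^\circ)^2=O_P(J^{2/\alpha})$. By \eqref{Smin}, $\max_jV_j''=O_P(r^2(\log n)^{2/\alpha})$. Applying \eqref{expo} with $x=r^{1/4}$, $x'=r$ and a union bound shows that $\min_j\Lambda_j''\to1$ in probability.

For the first part, $S_t$ is independent of $(X_k^\circ)_{k\le t-j}$, so
\[
E_\theta\sum_t\frac{(X_{t-j}^\circ)^2}{S_t}\,I\Big(\sum_{k\le t-j}(X_k^\circ)^2\le x\Big)\le x\,ES_0^{-1}.
\]
Take $x=c_1^{-1/2}n^{2/\alpha}$ and use \eqref{energy}. This shows that $P_\theta(V_j'>c_1)$ is small when $c_1$ is small. By \eqref{expo} with $x=c_1^{1/4}$ and $x'=c_1$, we get $P_\theta(\Lambda_j'<1/2)\le\epsilon(c_1)$, where $\epsilon(c_1)\to0$ as $c_1\to0$, uniformly in $j$, $n$ and good $\theta$. Since $\Lambda_j'$ is independent of $H_j$,
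\[
P_\theta\big(H,\ j^*<\infty,\ \Lambda_{j^*}'<1/2\big)\le\sum_{j\in\mathcal J}P_\theta(H_j)\,\epsilon(c_1)\le C\epsilon(c_1).
\]
Choose $c_1$ so that this is at most $c_0/2$. Then \eqref{assouad} is at least $c_0/8-o(1)$. The parameters that are not good have prior probability $o(1)$, which completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{onelag}(a)}:
Let $f$ be the density of $X_t$, and put $U_t=\sum_{j\ge1}a_j\varepsilon_{t-j}$ and $U_t'=\sum_{j\ge1}a_{j+1}\varepsilon_{t-j}$. For $z\in(-\infty,\infty]$,
\begin{equation}\label{Gamma}
\Gamma(y,z):=f(y)F(z|y)=E\big[g(y-\mu-U_t)\,G\big(z-\mu-a_1(y-\mu-U_t)-U_t'\big)\big].
\end{equation}
Thus $\Gamma$ has $s$ bounded derivatives in $y$. The pair $(U_t,U_t')$ is tight, uniformly over $\mathcal P$. So A3 gives $c\le f(y)\le C$, a constant $B$ with $|q_\tau(y)|\le B-1$, and $\partial_z\Gamma(y,z)\ge c$ for $|z|\le B$.

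For a bounded, compactly supported function $H$, let $T(H,z)$ be the average over $1\le t<n$ of $h^{-1}H((X_t-y)/h)I(X_{t+1}\le z)$. Its mean is $\int H(v)\Gamma(y+hv,z)\,dv$. We claim that, for some fixed $p_0>1$ and uniformly in $z$,
\begin{equation}\label{fluct}
\|T(H,z)-ET(H,z)\|_{L^{p_0}}\le C\Delta,\qquad\Delta=(nh)^{-1/2}+n^{-\rho}\log^2n .
\end{equation}
Subtract from each summand its conditional mean given $\mathcal F_{t-1}$. The resulting terms have variance $O(1/h)$ and are uncorrelated at lags of two or more, so they contribute $O((nh)^{-1/2})$. The conditional mean is $\Psi(U_t,U_t')$, where $\Psi$ is bounded and Lipschitz uniformly in $h$ and $z$, by the computation behind \eqref{Gamma}.

As in Hsing (1999), we write the centered sum $\Sigma=\sum_t\{\Psi(U_t,U_t')-E\Psi(U_t,U_t')\}$ as the sum over $k\le n$ of the martingale differences $E(\Sigma|\mathcal F_k)-E(\Sigma|\mathcal F_{k-1})$. Let $\beta=\min(1,\gamma)$. Since $\min(1,x)\le x^{\beta/\gamma}$, replacing $\varepsilon_k$ by an independent copy $\varepsilon_k'$ changes $\Sigma$ by at most
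\[
C|\varepsilon_k-\varepsilon_k'|^{\beta/\gamma}\chi_k,\qquad \chi_k=\sum_{\max(0,k)<t\le n}(t-k)^{-\beta}.
\]
Take $p=\min(2,\alpha\gamma/\beta-1/\log n)$, which exceeds some fixed $p_0>1/\beta$. Then $E|\varepsilon_0|^{p\beta/\gamma}\le C\log n$ and $\sum_k\chi_k^p\le Cn(n^{1-\beta}\log n)^p$. For $1\le p\le2$, the $p$-th absolute moment of a sum of martingale differences is at most twice the sum of their $p$-th absolute moments (the martingale form of the von Bahr--Esseen inequality). Therefore
\[
\|\Sigma/n\|_{L^p}\le Cn^{1/p-\beta}\log^2n\le Cn^{-\rho}\log^2n,
\]
where we used that $p=2$ forces $\beta=1$. This proves \eqref{fluct}.

Let $\psi(v)=vK(v)$. By \eqref{fluct}, $T(\psi,\infty)=O_P(h+\Delta)$. Also, $T(\psi^2,\infty)$ and $T(K,\infty)$ converge to quantities bounded away from zero. Hence $\lambda$ exists with probability tending to one, and $\lambda=O_P(h+\Delta)$. Put $T_0(H)=T(H,z)-F(z|y)T(H,\infty)$. Taylor's formula gives $ET_0(K)=O(h^2)$ and $ET_0(K\psi)=O(h)$. Expanding the exponential in \eqref{WNW}, for non-random $z$ we get
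\[
\widehat F(z|y)-F(z|y)=\frac{T_0(K)+\lambda T_0(K\psi)+O_P(\lambda^2)}{f(y)+o_P(1)}=O_P(h^2+\Delta).
\]
Take $z=q_\tau(y)\pm x(h^2+\Delta)$ with $x$ large. The first assertion follows from the monotonicity of $\widehat F$.

For the second assertion, take $h=n^{-1/(2s+1)}$ and a kernel $H$ with integral one and vanishing moments of orders $1,\dots,s-1$. Set
\[
\widetilde q=-B+\int_{-B}^BI\{T(H,z)<\tau T(H,\infty)\}\,dz .
\]
The variable $T(H,z)-\tau T(H,\infty)$ is within $C(h^s+\Delta)\le C\Delta$ of $f(y)\{F(z|y)-\tau\}$ in $L^{p_0}$. It therefore has the wrong sign with probability at most $\min\{1,(C\Delta/|z-q_\tau(y)|)^{p_0}\}$. Integrating over $z$ gives $E|\widetilde q-q_\tau(y)|\le C\Delta$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{onelag}(b)}:
The bound of order $n^{-1/2}$ was proved after \eqref{shift}. Two bounds remain.

\emph{The bound $n^{-\nu}/\log^2n$.} For $0<\alpha<2$, the uniform distance on $[-1,1]$ from $|x|^\alpha$ to the polynomials of degree at most $k$ is at least $ck^{-\alpha}$ (Bernstein, 1938). By duality and symmetrization, as in Lepski et al. (1999), there are symmetric probability laws $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $k$, and for which
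\begin{equation}\label{gap}
\int|x|^\alpha d\pi_1-\int|x|^\alpha d\pi_0\ge ck^{-\alpha}.
\end{equation}
Take $c_1=1$. Let $\bar P_i$ be the mixture of the $P_\theta$ when the $\theta_j$ are independent with law $\pi_i$. By \eqref{Smin} and \eqref{energy}, we can choose $\bar V=C(\log n)^{2/\alpha}$ so that the event $\mathcal E=\{\max_jV_j\le\bar V\}$ has $P_\theta(\mathcal E)\ge0.9$ for all good $\theta$. This event depends only on the data. Put $k=\lceil3\bar V+2\log n\rceil$.

Fix $j$ and any $\theta$ with $\theta_j=0$. Expand $e^{vZ_j-v^2V_j/2}=\sum_mY_mv^m$. For complex $v$ with $|v|=2$, on $\mathcal E$ the modulus of this function is at most $e^{2\bar V}$ times its value at $\operatorname{Re}v$. That value is a likelihood ratio, so it has mean one. Cauchy's formula gives $E_\theta[|Y_m|;\mathcal E]\le e^{2\bar V}2^{-m}$. The terms with $m\le k$ cancel against $\pi_1-\pi_0$, and thus
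\[
E_\theta\Big[\Big|\int e^{vZ_j-v^2V_j/2}\,(\pi_1-\pi_0)(dv)\Big|;\ \mathcal E\Big]\le2e^{2\bar V}2^{-k}.
\]
Now change the priors of the coordinates from $\pi_0$ to $\pi_1$ one at a time. The restrictions of $\bar P_0$ and $\bar P_1$ to $\mathcal E$ are then at $L^1$ distance at most $2Je^{2\bar V}2^{-k}\to0$. So the total variation distance between $\bar P_0$ and $\bar P_1$ is at most $0.1+o(1)$.

The filter contains only even powers of $z$, so $X_t$ and $X_{t+1}$ are independent. By stability, $q_\tau(y)=\xi(\sum_j|a_j|^\alpha)^{1/\alpha}$, and $\xi\ne0$ since $\tau\ne1/2$. By \eqref{scale} and Chebyshev's inequality, under the $i$-th prior
\[
\sum_j|a_j|^\alpha=1+\sigma^\alpha|\mathcal J|\int|x|^\alpha d\pi_i+o_P(r^\alpha/\log^2n).
\]
Here $\sigma^\alpha|\mathcal J|\asymp r^\alpha\asymp n^{-\nu}$ and $k^{-\alpha}\asymp\log^{-2}n$. By \eqref{gap}, the two priors concentrate $q_\tau(y)$ near two values at distance at least $cn^{-\nu}/\log^2n$. An estimator with error below a quarter of this distance would identify the prior. So, under one of the priors, its error exceeds that amount with probability at least $0.45-o(1)$.

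\emph{The bound $n^{-\gamma\nu}=n^{1/\alpha-\gamma}$.} Take $a_j=(4n)^{-\gamma}(1-j/(4n))_+$ for $j\ge1$. Positivity of the Fej\'er kernel gives $\operatorname{Re}A\ge1/2$, so A1 and A2 hold. We compare $\mu=0$ with $\mu=\mu_n:=c_2n^{1/\alpha-\gamma}$.

Let $k_1$ and $k_2$ maximize $S_k$ over $(-n,0]$ and $[-3n,-2n)$, respectively. Adding $v$ to $\varepsilon_{k_1}$ and subtracting $v$ from $\varepsilon_{k_2}$ adds the same constant $v(k_1-k_2)(4n)^{-\gamma-1}$ to each of $X_1,\dots,X_n$. This constant equals $\mu_n$ for some $0<v\le Cc_2n^{1/\alpha}$. For small $\eta$, both $S_{k_1}$ and $S_{k_2}$ exceed $\eta n^{2/\alpha}$ with probability at least $0.9$. By \eqref{shift}, the two sample laws are within total variation $1/2$ if $c_2$ is small.

Let $q^0(\cdot)$ be the conditional $\tau$-th quantile function when $\mu=0$. The two targets are $q^0(y)$ and $\mu_n+q^0(y-\mu_n)$. In \eqref{Gamma}, $a_1\to0$ and $(U_t,U_t')\to0$ in probability. Therefore $\partial_yF(z|y)\to0$ and $\partial_zF(z|y)\to g(z)$ locally uniformly, and so the derivative of $q^0$ tends to zero locally uniformly. The targets differ by at least $\mu_n/2$, and the two-point testing bound completes the proof. \qed

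\end{document}
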